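# Undecidability and a Memory Law for Hidden Integer Registers

Claude

*Autonomous unpublished manuscript*

## Abstract

A rounded value stored in a noise generator can influence several releases, so that the public outputs no longer determine the register. We study such generators when two inputs differ by one on at most $C$ adaptively chosen releases. With discrete-Gaussian innovations and no deadline, the privacy profile cannot be approximated by any algorithm. It is undecidable whether a filter is nearly as private as independent noise or reveals one participation almost perfectly. This holds for filters with denominator two, memory three and constant offsets whose noise would be i.i.d. in exact arithmetic. For symmetric, log-concave, full-support innovations with computable masses and tail ratio, we locate the boundary: the profile is computable for all stable finite-memory filters exactly when the innovation alone gives pure differential privacy. Under a deadline $T$, discrete-Gaussian feedback with fixed memory, budget and hidden amplitude has near-optimal attacks that read only $O(\log T/(\log\log T)^2)$ past outputs besides the running likelihood ratio. This order is attained by hidden-coin mechanisms that depend on $T$.

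## 1 Introduction

Correlated noise for differential privacy (DP) is often generated by a linear filter with a few registers [2]. An integer implementation must round, and a privacy accountant should analyze the rounded program.

Yang, Wen, Yu and Yuan [1] do this for stable feedback with discrete-Gaussian (DG) innovations and one hidden stochastic rounding per release. Their attacker may wait for a favorable register before participating. They show that the worst-case privacy profile over all deadlines can still be computed to any precision. The argument depends on each rounding coin affecting the noise at one release only, so that the register can be read from the inputs and outputs. They leave partially observed registers open.

We show that no such accountant exists once rounded values are stored and reused. The obstruction is not long memory in the program: our registers overwrite everything within three steps and never see the data. It lies in the observer's posterior. A rounding error is random only when its argument is fractional, so the spread of the output can record whether consecutive hidden values satisfy a constraint. Under Gaussian tails, one very large output is overwhelming evidence of the larger spread. A run of large outputs therefore certifies a long chain of constraints, and a patient attacker eventually sees every such run.

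**Undecidability without a deadline.** From a Turing machine we construct a filter that is nearly as private as independent noise if the machine runs forever, and is almost completely broken if it halts (Theorem 2). For instance, at one sufficiently large DG scale and $C=1$, no algorithm separates $(0.1,10^{-6})$-DP filters from filters that are not $(100,0.99)$-DP. Both kinds are private when participation times are fixed in advance.

**A dichotomy in the innovation tail.** Exponential tails limit the evidence in any single output. This restores computability for every stable finite-memory filter and every budget. Among symmetric log-concave full-support laws with computable masses and tail ratio, accounting is possible exactly for those that give pure DP (Theorem 7). The discrete Laplace law is on one side and the DG is on the other.

**The memory bought by physical time.** Keeping a DG posterior informative for $n$ steps takes waiting time $\exp(\Theta(n\log^2n))$. For hidden-coin feedback with fixed memory, budget and amplitude, the worst-case number of past outputs that an attack must read is thus $\Theta(\log T/(\log\log T)^2)$ (Theorem 8). The lower bound needs memory three and a sufficiently large constant amplitude.

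Section 3 fixes the model. Sections 4–6 present the three results, and Appendices A–C complete their proofs.

## 2 Related work

The closest work is [1]. We take from it the participation model, the all-deadline profile, the weighted testing recursion and preparation by public waiting. Privacy under adaptive inputs is formalized in [4]. It follows from oblivious privacy for pure DP and for Gaussian matrix mechanisms, though not in general [5]. Bun, Gaboardi and Wagaman [6] separate the accuracy attainable in the two models.

Verifying DP is undecidable for general programs [7]. There are decision procedures for automata with Laplace noise [8] and approximate procedures for loop-free Gaussian programs [9]. For labelled Markov chains, the best $\delta$ can be approximated although exact comparison is undecidable [10], while the best pure-DP parameter cannot be approximated [11]. Our result concerns approximate DP with a large gap.

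We reduce from the gap problem for probabilistic automata [12,13]. That problem immediately gives undecidability for finite-state mechanisms that read an attacker's word and remember it. An additive noise generator reads nothing from the attacker, and ours stores no automaton state over time. The contribution is to run the automaton inside the posterior. The final leak passes through a low-order bit, as in Mironov's floating-point attack [14].

Lemma 1 is the standard forgetting argument for nonlinear filters [15]. Forgetting is known to justify finite-window policies in partially observed control [16,17]. Here the approximation must also survive the rare histories that an attacker can wait for, and this determines the rate in Theorem 8.

## 3 Mechanism, beliefs, and privacy profiles

### 3.1 Register filters and hidden-coin feedback

Let the innovations $\eta_t$ be i.i.d. with a symmetric full-support law $\nu$ on $\mathbb Z$. The DG has $\nu(z)\propto e^{-z^2/(2\sigma^2)}$. A *register filter* is

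$$
S_t=\left\lfloor\frac{AS_{t-1}+\mathbf bK_{t-1}+\mathbf e+U_t}{B}\right\rfloor,\qquad
K_t=\eta_t+\mathbf c^\top S_t,\qquad Y_t=x_t+K_t. \tag{1}
$$

The matrix $A\in\mathbb Z^{d\times d}$ is strictly lower triangular, $\mathbf b,\mathbf c,\mathbf e\in\mathbb Z^d$, and the floor acts coordinatewise. The coins $U_t$, $t\in\mathbb Z$, are independent and uniform on $\{0,\ldots,B-1\}^d$. We put $K_t=0$ for $t\le0$, so the register is warmed up on zero noise. Only $Y_1,Y_2,\ldots$ are public. *Exact arithmetic* replaces each $\lfloor(z+U)/B\rfloor$ by its mean $z/B$.

Unrolling (1) gives an instance of *hidden-coin feedback*:

$$
K_t=\eta_t+\sum_{i=1}^m a_iK_{t-i}+f(K_{t-1},\ldots,K_{t-m};U_t,\ldots,U_{t-m}). \tag{2}
$$

Here the coins are uniform on a finite set, $a$ and $f$ are rational, and the right side is an integer. The function $f$ has a period $D$ in each noise coordinate and *amplitude* $|f|\le R$. For (1), one may take $m=d$ and $D=B^d$. We always assume stability, $\sum_i|a_i|<1$. The mechanism of [1] is a register filter in which $f$ uses only the current coin.

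Two deterministic rules choose integer inputs $x_t^P,x_t^Q$ from $Y_{<t}$. Their difference $j_t=x_t^Q-x_t^P$ lies in $\{-1,0,1\}$ and is nonzero at most $C$ times along every history. A nonzero difference is a *participation*, and other releases are *idle*. With $H_\lambda(P\Vert Q)=\sup_E\{P(E)-\lambda Q(E)\}$, set

$$
\Delta_{C,T}(\varepsilon)=\sup_{\text{rules}}H_{e^\varepsilon}(P_T\Vert Q_T),\qquad
\Delta_C^*(\varepsilon)=\sup_{T<\infty}\Delta_{C,T}(\varepsilon). \tag{3}
$$

Write $\Delta_C^{\rm iid}$ for the all-deadline profile of $K_t=\eta_t$. Coupling the two worlds at each participation shows that $\Delta_C^{\rm iid}(\varepsilon)<1$.

Subtracting $x^P$ is a causal bijection of transcripts, so we may take $x^P=0$. The noise is then $Y$ in world $P$ and $Y-j$ in world $Q$.

### 3.2 Beliefs and forgetting

The *belief* after a noise history is the conditional law of the last $m$ coins. Together with the last $m$ noise values, it determines the future noise law.

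For histories $h,h'$ in the two worlds and weights $x,y\ge0$, let $V_c(x,y;h,h')$ be the supremum of $xP(E)+yQ(E^{\mathsf c})$ over finite continuations with at most $c$ participations and events $E$. This value is homogeneous in $(x,y)$, and $\Delta_C^*(\varepsilon)=V_C(1,e^\varepsilon;\varnothing,\varnothing)-e^\varepsilon$. Each score is linear in the beliefs. Hence

$$
\text{moving both beliefs by at most }\zeta\text{ in total variation changes any score by at most }\zeta(x+y). \tag{4}
$$

For a fixed noise history, call $r_t=K_t-\sum_ia_iK_{t-i}$ its *residual*. Release $t$ multiplies the posterior of the coins by the weight $\nu(r_t-f)$. Let $o_t$ be the logarithm of the largest ratio between two values of this weight.

**Lemma 1 (forgetting).** Suppose two noise histories, possibly of different lengths, share their last $(n+1)m$ values. Split the last $nm$ releases into $n$ groups of $m$, and let $O_i$ be the sum of $o_t$ over group $i$. The two beliefs differ in total variation by at most $\prod_{i=1}^n(1-e^{-O_i})$.

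*Proof.* Let $\mathbf U_i$ be the coins of group $i$, and let $\mathbf U_0$ be the preceding $m$ coins. Given either history, these form a Markov chain. Its transition from $u$ to $u'$ is proportional to $M_i(u,u')\beta_i(u')$, where $M_i$ is the product of the weights of group $i$ and $\beta_i$ sums the later weights over the later coins. These transitions are the same for both histories.

The entries of $M_i$ are within a factor $e^{O_i}$ of each other. Thus every row dominates $e^{-O_i}$ times the law proportional to $\beta_i$, and two chains can be coupled at step $i$ with at least that probability. ∎

## 4 Undecidability through waiting

**Theorem 2 (undecidable privacy gap).** Suppose $\nu(z+1)/\nu(z)\to0$ as $z\to\infty$, as holds for every DG. Fix $C\ge1$ and rational $\gamma\in(0,1)$. There is a computable map from Turing machines to register filters with $B=2$ and memory $m=3$, whose noise in exact arithmetic is $K_t=\eta_t$, such that for every $\varepsilon\ge0$:

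- **(a)** If the machine does not halt, $\Delta_C^*(\varepsilon)\le\Delta_C^{\rm iid}(\varepsilon)+\gamma e^\varepsilon$.
- **(b)** If it halts, $\Delta_1^*(\varepsilon)\ge1-\gamma e^\varepsilon$.
- **(c)** In both cases, the bound in (a) holds for rules whose participation times are fixed in advance.

The register dimension and the output gains depend on the machine.

**Corollary 3 (no accountant and no effective deadline).** Fix a DG with rational $\sigma^2$, a budget $C\ge1$, a rational $\varepsilon\ge0$, and a tolerance below $(1-\Delta_C^{\rm iid}(\varepsilon))/2$. No algorithm approximates $\Delta_C^*(\varepsilon)$ to this tolerance for all register filters. No computable function of the filter gives a deadline at which $\Delta_{C,T}(\varepsilon)$ is within this tolerance of its limit.

For the first claim, choose $\gamma$ so that (a) and (b) are more than twice the tolerance apart. The second follows because $\Delta_{C,T}$ can be computed to any precision by truncating the outputs and enumerating rules. For observed registers, by comparison, [1] proves convergence at rate $O(1/T)$ with an explicit constant.

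### 4.1 Rounding errors as constraints

For an integer $\varphi$ and a fair bit $U$, the quantity

$$
2\lfloor(\varphi+U)/2\rfloor-\varphi \tag{5}
$$

is zero when $\varphi$ is even and a fair sign when $\varphi$ is odd. It vanishes in exact arithmetic. The number of random signs in a sum of such terms can encode any predicate.

**Lemma 4 (counting odd forms).** For every $v:\{0,1\}^k\to\{0,1\}$, one can list integer affine forms of which exactly $N_0+N_1v(s)$ are odd at $s$, for constants $N_0\ge0$ and $N_1\ge1$.

*Proof.* For each $s_0$ with $v(s_0)=1$, list the forms $1+\langle\theta,s-s_0\rangle$ for $\theta\in\{0,1\}^k$. All $2^k$ are odd at $s_0$, and exactly half are odd at any other point. Take $N_1=2^{k-1}$ and $N_0=N_1|v^{-1}(1)|$. ∎

### 4.2 An automaton inside the posterior

We use the following published result, where $\operatorname{acc}(w)$ is the acceptance probability of a word.

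**Automaton gap theorem [12,13].** Fix rational $\zeta\in(0,1/2)$. A Turing machine can be effectively converted into a probabilistic finite automaton with one initial state and rational transitions. If the machine halts, some word has $\operatorname{acc}(w)\ge1-\zeta$. Otherwise every word has $\operatorname{acc}(w)\le\zeta$.

Take $\zeta=\gamma/(11C)$. We may assume that the initial state $q_0$ rejects, since otherwise the machine halts and we can substitute a fixed automaton accepting all nonempty words. Encode letter $i\ge1$ as $0^i1$ and reject malformed input. The alphabet is now binary. In the halting case the good word is *admissible*: it starts with 0, ends with 1 and avoids 11. Let $\mathcal S$ be the state set, $M_0,M_1$ the transition matrices, and $L$ a common denominator.

**Blocks.** Choose a power of two $J\ge2L|\mathcal S|/\zeta$. A *block* is a pair $(Z,p)$, where $Z$ is one of $J$ bit strings and $p$ is a bit called the *pad*. Give each state $q\ne q_0$ as a label to $2L$ strings, and label the rest $q_0$. A uniform block has label $q_0$ with probability at least $1-\zeta$.

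**Valid successors.** For each label $q$ and letter $\alpha\in\{0,1,\#\}$, fix the following set of blocks.

| Letter and label | Valid successors |
|---|---|
| $\alpha\in\{0,1\}$ | $LM_\alpha(q,q')$ strings of label $q'$ for each $q'$, with either pad |
| $\#$, $q$ rejecting | $L$ strings of label $q_0$, with either pad |
| $\#$, $q$ accepting | $2L$ strings of label $q_0$, with pad 0 |

Every set has $2L$ elements. A fresh uniform block is therefore valid with probability $\kappa=L/J\le\zeta$, whatever precedes it.

**The noise.** Let $X_t=(Z_t,p_t)$ be i.i.d. uniform hidden blocks. The letter $\alpha_t$ is $\#$ if $K_{t-1}$ and $K_{t-2}$ are both odd, and $K_{t-1}\bmod2$ otherwise. Let $v_t$ indicate that $X_t$ is a valid successor of $X_{t-1}$ under $\alpha_t$. With independent fair signs $\xi$, put

$$
K_t=\eta_t+W_t,\qquad
W_t=\sum_{i=1}^{N_0+N_1v_t}\xi_{t,i}+\Gamma g_t\xi_{t,0},\qquad
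g_t=(K_{t-1}+p_{t-2})\bmod2. \tag{6}
$$

The integer gain $\Gamma$ satisfies $\Pr(|\eta_t|\ge\Gamma/2-N_0-N_1)\le\zeta$. Choosing it requires only one fixed quantile of $\nu$.

**Realization by (1).** The coordinate $\lfloor(1+U)/2\rfloor$ is a fresh fair bit, and $\lfloor(2z+U)/2\rfloor$ copies $z$. Using these, let $S_{t-1}$ hold $X_t,X_{t-1},X_{t-2}$ and $K_{t-2}$. Apply Lemma 4 to $v_t$, substituting $K_{t-1},K_{t-2}$ for their parities. For each form $\varphi$, store $\lfloor(\varphi+U)/2\rfloor$ and $\varphi$ in $S_t$, with output coefficients $2$ and $-1$. Treat $K_{t-1}+p_{t-2}$ in the same way, with coefficients $2\Gamma$ and $-\Gamma$. The dependency graph is acyclic, the memory is three, and (5) gives (6).

Given $v_t=v$ and $g_t=g$, denote the law of $K_t$ by $\mu_{v,g}$. The bit $g_t$ can be read from the output with error at most $\zeta$. The pad is thus what hides the parity of the preceding noise value. The next two lemmas determine when it can be predicted.

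Let $\operatorname{run}_t$ be the number of consecutive ones ending $v_1,\ldots,v_t$. Let $\mathcal G_t$ be generated by $Y_{\le t}$, $v_{\le t}$ and $p_{\le t-1}$, and put $\operatorname{bias}_t=|2\Pr(p_t=0\mid\mathcal G_t)-1|$.

**Lemma 5 (prediction requires acceptance).** On every history,
$$\operatorname{bias}_t\le4\zeta+\max\{\operatorname{acc}(w):|w|<\operatorname{run}_t\},$$
where an empty maximum is zero.

**Lemma 6 (acceptance permits prediction).** Let $w$ be admissible with $\operatorname{acc}(w)\ge1-\zeta$. There is a pattern of $|w|+4$ integers such that $\Pr(p_t=0\mid K_{\le t})\ge1-2\zeta$ on every noise history ending in that pattern.

Appendix A proves both lemmas and derives Theorem 2.

## 5 Innovation tails and computability

For a symmetric log-concave $\nu$ with full support, the ratio $\nu(z+1)/\nu(z)$ decreases to a limit $\rho\in[0,1)$. Independent $\nu$-noise gives pure DP for unit shifts exactly when $\rho>0$.

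**Theorem 7 (tail dichotomy).** Let $\nu$ be symmetric and log-concave with full support, with computable masses and computable $\rho$.

- If $\rho>0$, an algorithm approximates $\Delta_C^*(\varepsilon)$ to any requested precision, given a stable mechanism (2), a budget $C$ and a rational $\varepsilon\ge0$.
- If $\rho=0$, there is no such algorithm, even for register filters with $B=2$, $m=3$ and $C=1$.

The second part follows from Theorem 2. For the first, $o_t\le2R\log(1/\rho)$ on every history, so Lemma 1 gives uniform forgetting. A long idle stretch then serves as an approximate version of the synchronizing echo of [1]. Appendix B reduces the possible preparations to finitely many types.

## 6 Physical time and policy depth

A policy has *depth* $n$ if its action depends only on the time, its earlier actions, the current likelihood ratio and the last $n$ outputs. The final test may use the entire transcript. Let $\Delta_{C,T}^{[n]}$ be (3) restricted to these policies, with $x^P=0$. For the observed registers of [1], depth $m$ is exact at every deadline.

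**Theorem 8 (memory law).** Fix DG innovations with scale $\sigma$.

**(a)** There are $c_0,n_0>0$, depending only on $\sigma,m,R$, such that every stable mechanism (2) satisfies, for all $n\ge n_0$ and all $C,T,\varepsilon$,

$$
\Delta_{C,T}(\varepsilon)-\Delta_{C,T}^{[(n+1)m]}(\varepsilon)
\le(1+e^\varepsilon)\left(4Ce^{-\sqrt n/2}+Te^{-c_0n\log^2n}\right). \tag{7}
$$

For fixed $C$ and $\varepsilon$, depth $O(\log T/(\log\log T)^2)$ therefore loses $o(1)$.

**(b)** For every $\gamma\in(0,1)$ there are $R,c_0'>0$ with the following property. For all large $T$, some mechanism (2) with $m=3$, $a=0$ and amplitude $R$ has

$$
\Delta_{1,T}(\varepsilon)\ge1-\gamma e^\varepsilon,\qquad
\Delta_{1,T}^{[n]}(\varepsilon)\le\Delta_1^{\rm iid}(\varepsilon)+\gamma e^\varepsilon \tag{8}
$$

for all $\varepsilon\ge0$ and $n\le c_0'\log T/(\log\log T)^2$.

The mechanism in (b) depends on $T$. It evaluates the validity predicate directly, because the realization through Lemma 4 would increase $R$.

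The rate has a short explanation. To prevent forgetting for $n$ steps, most releases must have likelihood ratios polynomial in $n$. Each then needs an innovation of order $\log n$, which has probability $e^{-\Theta(\log^2n)}$. Appendix C proves both directions.

## 7 Discussion

The exact accountant of [1] depends on the register being observable. Stability and finite memory do not replace that property under Gaussian tails. Computability returns if one imposes a deadline or uses discrete Laplace innovations.

Our filters amplify their rounding errors on purpose, and the attacks wait for extremely rare patterns. The results limit general accounting procedures and do not show that any deployed filter is unsafe. We leave open whether Theorem 2 holds without offsets and whether Theorem 8(b) holds for register filters of bounded amplitude. The resource law of [1] for $T$ proportional to $C$ also remains to be extended to hidden registers.

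# Supplementary proofs

## A The posterior simulation

This appendix uses only (6), with any $N_0\ge0$ and $N_1\ge1$.

### A.1 Proof of Lemma 5

We prove the lemma for a slightly larger family. A *variant* has $Y_t=x_t+\eta_t+W_t$, but computes $\alpha_t$ and $g_t$ from a feedback sequence $k_s=k_s(Y_{\le s})$ in place of $K_s$. The original process has $k_s=Y_s-x_s$.

Fix $Y_{\le t}$, which fixes the letters. Its likelihood $\prod_s\mu_{v_s,g_s}(Y_s-x_s)$ depends on the blocks only through $v_{\le t}$ and $p_{\le t-2}$. Given $\mathcal G_t$, the blocks are therefore uniform subject to the recorded validity bits and pads.

Put $s=t-\operatorname{run}_t$, and condition also on all blocks before $X_s$. A bound under this finer conditioning suffices. Either $s=0$, or the constraint $v_s=0$ excludes a fraction $\kappa$ of the values of $X_s$. If $s=t$, the bias is at most $\kappa/(1-\kappa)\le4\zeta$.

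Suppose $s<t$. After fixing $p_s$, the block $X_s$ is uniform on a set of density at least $1/2-\kappa\ge1/4$. Its label differs from $q_0$ with probability at most $4\zeta$. All successor sets have the same size, so imposing $v_{s+1}=\cdots=v_t=1$ leaves this law unchanged. The later blocks become a Markov chain that moves to a uniform valid successor.

In this chain, a binary letter applies the automaton transition and draws an independent fair pad. The letter $\#$ resets the label to $q_0$. It sets the pad to zero after an accepting label and draws a fair pad otherwise.

Thus $p_t$ is unbiased unless $\alpha_t=\#$. In that case its bias is the probability that the label of $X_{t-1}$ accepts, given the earlier pads. Restart the chain at the last $\#$ strictly between $s$ and $t$, or at $s$ if there is none. The starting label is $q_0$, except with probability at most $4\zeta$. The intervening letters form a binary word $w$ with $|w|<\operatorname{run}_t$, and their pads are independent of the labels. The bias is at most $4\zeta+\operatorname{acc}(w)$. ∎

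### A.2 Proof of Theorem 2(a) and (c)

Fix a pair of rules and a deadline $T$, and let $\tau_i$ be the time of the $i$th participation. Let $Q_i$ be the variant with input $x^Q$ whose feedback is $Y_s-x_s^P$ at $\tau_1,\ldots,\tau_i$ and $Y_s-x_s^Q$ elsewhere. Then $Q_0=Q$, and $Q_C$ uses the same feedback function as $P$.

Fix all blocks and signs. Under both $P$ and $Q_C$, the term $W_t$ is then the same function of $Y_{<t}$ and can be absorbed into the two input rules. By joint convexity of $H$,

$$
H_{e^\varepsilon}(P\Vert Q_C)\le\Delta_C^{\rm iid}(\varepsilon).
$$

Next compare $Q_{i-1}$ with $Q_i$, writing $\tau=\tau_i$. They agree before $\tau$, which is a predictable time. Condition on $\mathcal G_{\tau-1}$. In both processes, replace $v_\tau,v_{\tau+1},v_{\tau+2}$ by zero. Each of these bits involves a fresh block, so each law changes by at most $3\kappa$ in total variation.

After this replacement, the future depends on the old blocks only through $p_{\tau-2}$, which is known, and $p_{\tau-1}$. The feedback symbol $k_\tau$ and the pad $p_{\tau-1}$ each enter only through

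$$g_{\tau+1}=(k_\tau+p_{\tau-1})\bmod2.$$

The two feedback symbols differ by one. Flipping $p_{\tau-1}$ therefore converts one process into the other, and their conditional distance is at most $\operatorname{bias}_{\tau-1}$. Summing over $i$ gives

$$
H_{e^\varepsilon}(P\Vert Q)\le\Delta_C^{\rm iid}(\varepsilon)
+e^\varepsilon\sum_{i=1}^C\left(6\kappa+\mathbb E_{Q_i}\big[\operatorname{bias}_{\tau_i-1};\ \tau_i\le T\big]\right). \tag{A.1}
$$

If the machine does not halt, Lemma 5 bounds every bias by $5\zeta$. The sum is at most $11C\zeta=\gamma$, which proves (a).

If $\tau_i$ is deterministic, then $\Pr(\operatorname{run}_{\tau_i-1}>0)\le\kappa$. The expected bias is at most $5\zeta$ for any automaton, which proves (c). ∎

### A.3 Proof of Lemma 6

Put $n=|w|+2$ and $R=N_0+N_1+\Gamma$. The value $W_t=R$ is possible only when $v_t=g_t=1$. For all large $k$,

$$
\frac{\mu_{1,1}(k)}{\max_{(v,g)\ne(1,1)}\mu_{v,g}(k)}
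\ge2^{-N_0-N_1-1}\frac{\nu(k-R)}{\nu(k-R+1)}, \tag{A.2}
$$

and the right side tends to infinity. Define

$$
c_1=\left(\frac{\max_{v,g}\mu_{v,g}(1)}{\min_{v,g}\mu_{v,g}(1)}\right)^2,\qquad
\Lambda=\frac{16c_1n}{\kappa\zeta}. \tag{A.3}
$$

The pattern is $1,1$ followed by $n$ values at which the ratio in (A.2) is at least $\Lambda$. Their parities spell $w10$. Since $w$ is admissible, the letters at these $n$ releases are $\#w\#$.

Let the pattern occupy times $s+1,\ldots,t$. The blocks $X_{s+1},X_{s+2}$ are independent of the history through $s$. After the outputs $1,1$, their joint posterior masses are within a factor $c_1$ of each other. The remaining $n$ weights involve only $X_{s+1},\ldots,X_t$.

Call one of these $n$ releases *defective* if $(v,g)\ne(1,1)$ there, and let $E$ be the event that none is. A nondefective release imposes one validity constraint and one pad constraint.

Expose uniform blocks in order. Each validity constraint costs a factor $\kappa$. Each pad constraint costs a factor $1/2$, except possibly on the block produced by the opening $\#$. The pad of $X_t$ is unconstrained. Hence a specified defect set of size $i$ has uniform probability at most $2(\kappa/2)^{n-i}$.

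If $X_{s+2}$ has the rejecting label $q_0$, the exceptional pad is fair too. Thus $E$ has uniform probability at least $\frac12(\kappa/2)^n$. Each defect reduces the likelihood by a factor of at least $\Lambda$, so the posterior odds against $E$ are at most

$$
4c_1\left[\left(1+\frac2{\kappa\Lambda}\right)^n-1\right]\le\zeta.
$$

Given $E$, the opening $\#$ resets the label, the automaton reads $w$, and the closing $\#$ sets $p_t=0$ upon acceptance. The pad constraints within $w$ are independent of the labels. Therefore $p_t=0$ has posterior probability at least $(1-\zeta)^2\ge1-2\zeta$. ∎

### A.4 Proof of Theorem 2(b)

Use zero inputs until the pattern of Lemma 6 first appears, ending at time $t$. Since $|W_s|\le R$, the pattern has conditional probability bounded away from zero in each disjoint trial. For large $T$, it appears by time $T-2$ with probability at least $1-\zeta$.

Take $j_{t+1}=1$, and accept if the pattern appeared in time and

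$$
\mathbf 1\{|Y_{t+2}|>\Gamma/2\}=Y_{t+1}\bmod2.
$$

The left side equals $g_{t+2}$ except with probability $\zeta$. When $p_t=0$, this bit is the parity of $Y_{t+1}$ under $P$ and the opposite parity under $Q$. The acceptance probability is therefore at least $1-4\zeta$ under $P$ and at most $3\zeta$ under $Q$. The payoff is at least $1-7\zeta e^\varepsilon\ge1-\gamma e^\varepsilon$. ∎

## B Computability with exponential tails

We prove the first part of Theorem 7. Fix a small rational $\zeta>0$, choose $n$ with $(1-\rho^{2Rm})^n\le\zeta$, and put $N=(n+1)m$ and $H=(C+1)N$. By Lemma 1, histories sharing their last $N$ values have beliefs within $\zeta$. Call a history *long* if its length is at least $N$. Errors below are measured in units of $x+y$.

### B.1 Approximate synchronization

From any history, every finite noise word almost surely appears. Indeed, stability and $\mathbb E|\eta_t|<\infty$ give $\sup_t\mathbb E|K_t|<\infty$. By Fatou's lemma, the last $m$ values almost surely visit some bounded set infinitely often. From a bounded set, the word has conditional probability bounded away from zero, so the conditional Borel–Cantelli lemma applies.

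Define $G_c(x,y)=\sup_{h\text{ long}}V_c(x,y;h,h)$. From any common history, a policy can wait for the last $N$ values of a chosen long $h$ and then follow a policy for $h$. Waiting multiplies both weights by the same factor, and truncating the wait loses arbitrarily little. By (4), every long common history has value within $\zeta$ of $G_c$. Applying (4) again gives

$$
|V_c(x,y;h,h')-G_c(x,y)|\le2\zeta(x+y) \tag{B.1}
$$

whenever $h$ and $h'$ share their last $N$ values.

### B.2 A finite recursion

We have $G_0(x,y)=\max(x,y)$. For $c\ge1$, the supremum defining $G_c$ can be restricted to policies that participate immediately, because idle releases only average over other long common histories.

Cut each branch of such a policy when it first completes $N$ consecutive idle releases. This happens within $H$ releases. By (B.1), replacing the continuation by $G_{c'}$, where $c'<c$ is the remaining budget, costs at most $2\zeta$. Replacing the initial history by its last $N$ values costs another $\zeta$. It remains to maximize a game of horizon $H$ over initial words in $\mathbb Z^N$.

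### B.3 Finitely many preparation types

The ratios $\nu(z+1)/\nu(z)$ converge monotonically to the computable limit $\rho$. We can therefore compute an integer $R'$ with the following property. For integers $z,z'\ge R'-R$ with $|z-z'|\le2R$, the ratio $\nu(z)/\nu(z')$ is within a factor $e^{\zeta/N}$ of $\rho^{z-z'}$. Symmetry gives the corresponding statement in the negative tail.

The *type* of a word consists of its entries modulo $D^H$ and its residuals clipped to $[-R',R']$. Periodicity and integrality imply $Da\in\mathbb Z^m$, so the residuals lie in $D^{-1}\mathbb Z$ and there are finitely many types.

Two words of one type give the same functions $f$ of the coins. Their weights at each release are proportional up to a factor $e^{O(\zeta/N)}$, so their beliefs differ by $O(\zeta)$.

Their last $m$ values differ by multiples of $D^H$. Under common coins and innovations, the $i$th later noise values then differ by a deterministic multiple of $D^{H-i}$, for $i\le H$. This translation is the same in both worlds and does not change the game. By (4), the two game values differ by $O(\zeta)$.

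A type is described by linear inequalities and congruences over the integers. We can decide whether it occurs and find a representative if it does. Each representative's game is computable to any precision by truncating the outputs and applying backward induction.

This approximates $G_1,\ldots,G_C$ in turn, adding $O(\zeta)$ error at each level. Finally, apply the cut of B.2 from the empty history, without requiring an immediate participation. This gives $V_C(1,e^\varepsilon;\varnothing,\varnothing)$ with error $O((C+1)(1+e^\varepsilon)\zeta)$, where the implied constant is absolute. ∎

## C The memory law

### C.1 Proof of Theorem 8(a)

Put $N=(n+1)m$. Approximate each world's belief by treating its last $N$ noise values as the entire history. Call a transcript node *good* if both approximate beliefs are within $\zeta=e^{-\sqrt n/2}$ of the true ones. Nodes of length at most $N$ are good.

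**Bad nodes are rare.** Let $\eta_t$ be the innovations of whichever world generates the transcript. The residuals of both noise histories satisfy $|r_t|\le|\eta_t|+R+2$. For the DG,

$$
o_t\le2R(|r_t|+R)/\sigma^2.
$$

For both histories, each $O_i$ in Lemma 1 is therefore at most a constant times $1+\sum_{t\in\text{group }i}|\eta_t|$. These bounds are independent across groups. Since $\Pr(|\eta_t|\ge u)\le2e^{-u^2/(2\sigma^2)}$ [3], each exceeds $\frac12\log n$ with probability at most $e^{-c_2\log^2n}$, for some $c_2>0$ and all large $n$.

If at least half of the bounds are at most $\frac12\log n$, Lemma 1 gives error at most $(1-n^{-1/2})^{n/2}\le\zeta$. In either world, a bad node thus occurs before the deadline with probability at most

$$
T2^ne^{-(c_2/2)n\log^2n}\le Te^{-c_0n\log^2n}. \tag{C.1}
$$

**Errors are paid only at participations.** Give a node the weights $x=P(\text{node})$ and $y=e^\varepsilon Q(\text{node})$. Let $F(j)$ be the optimal score through time $T$ after choosing action $j$, divided by $x+y$. Let $\widehat F(j)$ be the same quantity computed from the approximate beliefs. It uses only information available at depth $N$. At a good node, (4) gives $|F-\widehat F|\le\zeta$.

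If budget remains, let $j^*$ maximize $\widehat F$ over $\{-1,1\}$. Play $j^*$ when $\widehat F(j^*)\ge\widehat F(0)-2\zeta$, and idle otherwise.

At a good node, a decision to idle is exactly optimal, and a decision to participate loses at most $4\zeta(x+y)$. The total weight of participation nodes is at most $C(1+e^\varepsilon)$. The entire continuation from a first bad node loses at most that node's weight. Summing the losses and using (C.1) proves (7). ∎

### C.2 Proof of Theorem 8(b)

Take $\zeta=\gamma/11$. Use the deterministic automaton with $\ell+1$ states that accepts the binary words of length at least $\ell$, and choose the smallest permitted $J$. Then $1/\kappa=O(\ell)$. Use (6) directly with $N_0=0$ and $N_1=1$. This is a mechanism (2) with $m=3$ and $a=0$. Its amplitude $R=1+\Gamma$ depends only on $\sigma$ and $\gamma$.

**The unrestricted attack.** Apply A.3 to $w=0^{\ell-1}1$. The constant $c_1$ does not depend on $\ell$, so $\Lambda=O(\ell^2)$. For the DG, the right side of (A.2) grows exponentially in $k$, and the entries of the pattern can be chosen of size $O(\log\ell)$.

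Each trial then succeeds with conditional probability at least $e^{-O(\ell\log^2\ell)}$. Choose $\ell=\lfloor c_3\log T/(\log\log T)^2\rfloor$ with $c_3$ small. The pattern appears by time $T-2$ with probability tending to one, and A.4 gives the first inequality in (8).

**Shallow attacks.** Let $n\le\ell/2$. Before its single participation, a policy has made only idle moves and its likelihood ratio is one. A depth-$n$ policy therefore participates at the first time $\tau=t$ at which an event $A_t$, determined by $K_{t-n},\ldots,K_{t-1}$, occurs. By Lemma 5 and (A.1), its payoff is at most

$$
\Delta_1^{\rm iid}(\varepsilon)+e^\varepsilon\big(10\zeta+\Pr(\tau\le T,\ \operatorname{run}_{\tau-1}>\ell)\big), \tag{C.2}
$$

where the probability refers to the idle process.

Let $\pi_0>0$ be the smaller of the masses that $\nu$ gives to the even and odd integers. The future after time $u+2$ depends on the past only through $X_{u+1},X_{u+2}$ and the parities of $K_{u+1},K_{u+2}$. Given all blocks and noise values through $u$, each value of this tuple has probability between $\pi_0^2(2J)^{-2}$ and $(2J)^{-2}$. With $u=t-n-3$, the conditional probability of $A_t$ thus varies by a factor of at most $\pi_0^{-2}$ over these pasts.

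For $t>\ell+1$, put $s=t-\ell-1$. The event $\{\tau=t,\ \operatorname{run}_{t-1}>\ell\}$ requires $\tau>s$, then $v_{s+1}=\cdots=v_u=1$, and then $A_t$. The middle condition has conditional probability $\kappa^{\ell-n-2}$. Consequently,

$$
\begin{aligned}
\Pr(\tau=t,\ \operatorname{run}_{t-1}>\ell)
&\le\pi_0^{-2}\kappa^{\ell-n-2}\Pr(\tau>s,\ A_t)\\
&\le\pi_0^{-2}\kappa^{\ell-n-2}\Pr(s<\tau\le t).
\end{aligned}
$$

Summing over $t$ gives at most $(\ell+1)\pi_0^{-2}\kappa^{\ell/2-2}$, which is below $\zeta$ for large $T$. Substitution in (C.2) proves the second inequality in (8). ∎
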